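\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\obj}{\mathtt{Obj}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\unsat}{\mathrm{unsat}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Fair Footrule Aggregation: An Efficient Approximation Scheme\\ with a Nearly Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair rank aggregation, $n$ rankings of $d$ candidates must be merged into one ranking whose top $k$ positions meet a lower and an upper quota for every group of candidates. Under the Spearman footrule, Chakraborty, Mazumdar, Saha and Yan (ICML'26) gave a $2$-approximation. For an arbitrary number of groups, later work achieved additive error $\epsilon nd^2$ in time $d^{O(1/\epsilon)}\poly(n,d)$, but did not improve the factor $2$.

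We give a deterministic $(1+\epsilon)$-approximation that runs in time $2^{O(\epsilon^{-1}\log^{3/2}(1/\epsilon))}\poly(n,d)$, handles any number of groups, and violates no quota. The exponent is optimal up to its logarithmic factor: under Gap-ETH, time $2^{o(1/\epsilon)}\poly(d)$ is impossible even for two input rankings. Our bounds also show that, under ETH, the best ratio achievable in polynomial time is $1+(\log d)^{-1+o(1)}$. Finally, we achieve additive error $O(nd\sqrt{\log d})$ in polynomial time, and prove that additive error $cnd$ is NP-hard for some constant $c>0$.
\end{abstract}

\section{Introduction}

A hiring committee or a meta-search engine receives several orderings of the same candidates and has to publish a single one. \emph{Rank aggregation} models this as a median problem: find a ranking whose total distance to the inputs is smallest. We work with the \emph{Spearman footrule}, the $L_1$ distance between rank vectors. For this distance an optimal aggregate is a minimum cost perfect matching between candidates and positions~\cite{DKNS01}.

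An optimal aggregate may leave some groups of candidates out of the leading positions. Wei et al.~\cite{WISB22} and Chakraborty et al.~\cite{CDKS22} therefore introduced \emph{fair rank aggregation}, in which the number of members of each group among the first $k$ positions must lie in a prescribed range. Both papers obtained a $3$-approximation. Chakraborty, Mazumdar, Saha and Yan~\cite{CMSY26} lowered the factor to $2$ and asked for a further improvement.

Chakraborty, Le and Yan~\cite{CLY26} then gave a randomized exact algorithm for a constant number of groups. When the number of groups is part of the input, they showed that the problem is NP-hard, by extending a reduction from~\cite{CMSY26}. For that case they obtained additive error $\epsilon nd^2$ in time $d^{O(1/\epsilon)}\poly(n,d)$, where $n$ is the number of input rankings and $d$ is the number of candidates. This yields a multiplicative guarantee only when the optimum has the largest possible order, $nd^2$. How closely can a general instance be approximated, and how must the running time grow with the accuracy?

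\medskip\noindent\textbf{Our Contribution.}
We answer both questions up to a logarithmic factor in $1/\epsilon$. Our main result is an \emph{efficient} polynomial-time approximation scheme, one in which the degree of the polynomial does not depend on $\epsilon$.

\begin{theorem}[Informal; see Theorem~\ref{thm:eptas}]
For any number of groups, a $(1+\epsilon)$-approximate fair aggregate ranking can be found deterministically in time $2^{O(\epsilon^{-1}\log^{3/2}(1/\epsilon))}\poly(n,d)$.
\end{theorem}

In particular, polynomial time suffices for the ratio $1+O((\log\log d)^{3/2}/\log d)$, which tends to $1$. The scheme is built on a rounding procedure that preserves every quota. Used alone, this procedure reduces the additive error from quadratic to nearly linear in $d$.

\begin{theorem}[Informal; see Theorem~\ref{thm:additive}]
A fair ranking of cost at most $\opt+O(nd\sqrt{\log d})$ can be found in deterministic polynomial time.
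\end{theorem}

Both results extend to the weighted top-list inputs of~\cite{CLY26} (Remark~\ref{rem:lists}). Neither can be improved by much.

\begin{theorem}[Informal; see Theorem~\ref{thm:hard}]
Even for two input rankings and groups of size at most three, additive error $cd$ is NP-hard for some $c>0$. Under Gap-ETH, such instances admit no $(1+\epsilon)$-approximation in time $2^{o(1/\epsilon)}\poly(d)$, and no $(1+o(1/\log d))$-approximation in polynomial time.
\end{theorem}

The only obstacle to rounding the assignment LP is the set of candidates that it places partly inside and partly outside the top $k$. If these candidates are spread over a window of $w$ positions, our rounding loses only slightly more than $w$ per input ranking. To make the window short, we compare an optimal ranking with the $2$-approximate ranking of~\cite{CMSY26}. Their difference splits into exchanges of constant size, any of which can be undone without harming fairness. Only $\widetilde O(1/\epsilon)$ exchanges are too long for the window. Enumerating them would take time $d^{\widetilde O(1/\epsilon)}$. Instead, we use hashing to reserve a set of candidates, and a part of the slack in the quotas, that contains all long exchanges and meets little of the weight of the short ones. The two kinds of exchanges then no longer compete. A dynamic program finds substitutes for the long ones, and an LP finds the short ones.

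\medskip\noindent\textbf{Related Works.}
The closest papers are~\cite{CMSY26,CLY26}. We use the algorithm of~\cite{CMSY26} as a subroutine. A dynamic program over groups and coarse intervals of positions already appears in~\cite{CLY26}; ours records only the few long moves. That paper also handles quotas on a constant number of prefixes, which we do not consider. Under the Kendall-tau distance, unconstrained aggregation has an approximation scheme~\cite{KS07}, and a $(2+\epsilon)$-approximation for the fair problem is given in~\cite{CDDY25}. Ando and Yokoi~\cite{AY26} extend the latter to matroid constraints, and prove NP-hardness for two input rankings under that distance.

Several of our tools are classical. Rounding in logarithmically many rounds while preserving the sums of short blocks goes back to Karmarkar and Karp~\cite{KK82}, and to Bohus's work on the discrepancy of permutations~\cite{Boh90}; see~\cite{EPR10} for the connection. B\'erczi et al.~\cite{BLRT26} use a similar iteration for matroid bases with costs and prefix constraints. For a constant number of permutations, the root-mean-squared discrepancy is known to be smaller than the worst case by the square root of a logarithm; see Franks~\cite{Fra18}. Our square roots have the same origin. The hashing step is a weighted form of color coding~\cite{AYZ95} and random separation~\cite{CCC06}.

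\section{Preliminaries}
\label{sec:prelims}

\noindent\textbf{Notations.}
Let $[d]=\{1,\dots,d\}$. A ranking is a permutation $\pi$ of $[d]$, and $\pi(i)$ is the position of candidate $i$. We write $\one_E$ for the indicator of $E$. Logarithms are to base $2$ unless a base is shown. The candidates are partitioned into groups $G_1,\dots,G_g$, and we are given $k\in[d]$ and $\bar\alpha,\bar\beta\in[0,1]^g$. The sets of positions $[k]$ and $[d]\setminus[k]$ are the two \emph{sides}.

\begin{definition}[Fair Ranking~\cite{CDKS22}]
Put $\ell_a=\lfloor\alpha_ak\rfloor$ and $u_a=\min\{\lceil\beta_ak\rceil,|G_a|\}$. A ranking $\sigma$ is \emph{fair} if $\ell_a\le|\{i\in G_a:\sigma(i)\le k\}|\le u_a$ for all $a\in[g]$.
\end{definition}

A fair ranking exists exactly when $\ell_a\le u_a$ for all $a$ and $\sum_a\ell_a\le k\le\sum_au_a$. We assume that this holds. We also assume $k<d$, since otherwise all rankings are fair.

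\medskip\noindent\textbf{Distance metric.}
The Spearman footrule is $F(\pi,\sigma)=\sum_{i\in[d]}|\pi(i)-\sigma(i)|$.

\begin{definition}[Fair Rank Aggregation]
Given a collection $S$ of $n$ rankings, the groups, and $k,\bar\alpha,\bar\beta$, find a fair ranking $\sigma$ minimizing $\obj(\sigma)=\sum_{\pi\in S}F(\pi,\sigma)$.
\end{definition}

We fix an optimal fair ranking $\sigma^*$, and write $\opt=\obj(\sigma^*)$ and $C^*=\opt/n$.

\begin{theorem}[\cite{CMSY26}]
\label{thm:two}
A fair ranking $\rho$ with $\obj(\rho)\le2\,\opt$ can be found in deterministic polynomial time.
\end{theorem}

\noindent\textbf{Placements.}
Let $c_i(j)=\frac1n\sum_{\pi\in S}|\pi(i)-j|$. By the triangle inequality,
\begin{equation}
\label{eq:lip}
|c_i(j)-c_i(j')|\le|j-j'|\le c_i(j)+c_i(j').
\end{equation}

A \emph{placement} is a nonnegative rational $d\times d$ matrix $x$ in which every row sums to $1$. Rows are candidates and columns are positions. Column sums are unrestricted. We identify a map $p:[d]\to[d]$, injective or not, with the integral placement $x_{ij}=\one_{p(i)=j}$. Let $y_i(x)=\sum_{j\le k}x_{ij}$. The placement is \emph{fair} if
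\begin{equation}
\label{eq:fair}
\sum_{i\in[d]}y_i(x)=k\qquad\text{and}\qquad\ell_a\le\sum_{i\in G_a}y_i(x)\le u_a\quad\text{for all }a\in[g].
\end{equation}
Row $i$ is \emph{split} if $0<y_i(x)<1$. We say that $x$ has \emph{width at most $w$} if one real interval of length $w$ contains the supports of all split rows.

We charge a placement both for its cost and for its uneven column sums. Define
\[
C(x)=\sum_{i,j}c_i(j)x_{ij},\qquad E_x(t)=\sum_i\sum_{j\le t}x_{ij}-t,\qquad D(x)=\sum_{t=1}^d|E_x(t)|,
\]
and $\Phi(x)=C(x)+D(x)$. A ranking $\sigma$ has $\Phi(\sigma)=C(\sigma)=\obj(\sigma)/n$. The next fact is immediate from~\eqref{eq:lip} and the definition of $E_x$.

\begin{proposition}
\label{prop:shift}
Moving mass $\theta$ within a row from column $j$ to column $j'$ changes each of $C$ and $D$ by at most $\theta|j-j'|$.
\end{proposition}

\section{Fair Rank Aggregation with Nearly Linear Additive Error}
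\label{sec:additive}

This section develops the rounding procedure and proves the following theorem.

\begin{theorem}
\label{thm:additive}
There is a deterministic polynomial-time algorithm that, for every instance of fair rank aggregation, finds a fair ranking $\sigma$ with $\obj(\sigma)\le\opt+O(nd\sqrt{\log d})$.
\end{theorem}

\noindent\textbf{LP formulation.}
We minimize $\Phi(x)$ over all fair placements. With one auxiliary variable for each $|E_x(t)|$, this is a linear program, and its value is at most $C^*$. A solution without split rows can be rounded at no loss.

\begin{lemma}
\label{lem:repair}
Given a fair placement $x$ with no split row, one can find in polynomial time a fair ranking $\sigma$ with $C(\sigma)\le\Phi(x)$.
\end{lemma}
\begin{proof}
Let $L=\{i:y_i(x)=1\}$. By~\eqref{eq:fair}, $|L|=k$ and every ranking that puts $L$ in the top $k$ is fair. We find the cheapest such ranking by minimum cost perfect matching.

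To bound its cost, let $s_t=E_x(t)+t$, so that $s_0=0$, $s_k=k$ and $s_d=d$. Lay out the mass of $x$ along $(0,d]$, with column $j$ occupying $(s_{j-1},s_j]$. Move the mass at each point $\xi$ to column $\lceil\xi\rceil$ of its own row. The result $x'$ is doubly stochastic. The mass that crosses between columns $t$ and $t+1$ is that of the points between $t$ and $s_t$, namely $|E_x(t)|$. Hence $C(x')\le C(x)+D(x)$, and no mass changes sides. By the Birkhoff--von Neumann theorem, $x'$ is a convex combination of rankings that put $L$ in the top $k$. One of them costs at most $C(x')$.
\end{proof}

\begin{lemma}
\label{lem:iterate}
Let $x$ be a fair placement of width at most $w$ whose split rows have at most $N\ge2$ positive entries in total. One can find in polynomial time a fair ranking $\sigma$ with $C(\sigma)\le\Phi(x)+O(w\sqrt{\log N})$.
\end{lemma}
\begin{proof}
We maintain a fair placement $z$, initially $x$, and modify it in rounds until no row is split. In a round, call the positive entries of the split rows of $z$ \emph{active}, and let $m$ be their number. All other entries stay fixed. Let $Q$ be the polytope of nonnegative values of the active entries that satisfy
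\begin{itemize}
\item[(i)] the row sum equations;
\item[(ii)] the fairness constraints~\eqref{eq:fair};
\item[(iii)] if $m\ge32$, the following block equations. Sort the active entries by column, and cut the list into $\lceil m/8\rceil$ consecutive blocks of at most $8$ entries. Each block must have the same sum as in $z$.
\end{itemize}
We regard points of $Q$ as placements. Note that $z\in Q$. The round replaces $z$ by a vertex $v$ of $Q$, chosen as described below.

\emph{Every vertex makes progress.} Suppose $m\ge32$. The number of positive coordinates of $v$ is the rank of the constraints among (i)--(iii) that are tight at $v$, restricted to those coordinates. Each split row of $z$ has at least two active entries, so there are at most $m/2$ row equations. At most $m/4$ groups contain two or more split rows, and each adds at most one to the rank. A group with no split row adds nothing. If a group has exactly one split row $i$ and one of its constraints is tight, then $y_i(v)\in\{0,1\}$, because the quotas are integers. The restricted constraint is then either zero or the equation of row $i$, so this group also adds nothing. Counting the blocks and the equation $\sum_iy_i=k$, the rank is at most
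\[
\frac m2+\frac m4+\Big\lceil\frac m8\Big\rceil+1\le\frac{7m}8+2\le\frac{15m}{16}.
\]

Now suppose $m<32$. The supports of the constraints (i) form a laminar family, and so do the supports of the constraints (ii). The incidence matrix of the union of two laminar families is totally unimodular~\cite[Chapter~41]{Sch03}. The right-hand sides are integers, so $v$ has integral active entries and no split row remains. The process therefore ends within $R=\lceil\log_{16/15}N\rceil+1$ rounds.

\emph{Choosing the vertex.} Let $J$ be the set of $t$ such that both $t$ and $t+1$ lie in the interval that witnesses the width of $x$. Then $|J|\le w$, and $E_z(t)=E_x(t)$ for $t\notin J$ throughout the process. Moreover,
\begin{equation}
\label{eq:step}
|E_v(t)-E_z(t)|\le32\qquad\text{for all }v\in Q\text{ and all }t.
\end{equation}
This is clear for $m<32$. For $m\ge32$, the active entries in columns up to $t$ form a union of whole blocks and a part of at most one more block.

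Put $\lambda=1/\lceil\sqrt R\rceil$ and
\[
\Psi(z)=C(z)+\lambda\sum_{t\in J}\big(E_z(t)-E_x(t)\big)^2 .
\]
In polynomial time we can write $z=\sum_v\theta_vv$ as a convex combination of at most $m+1$ vertices of $Q$~\cite{GLS88}. Since $C(z)$ and $E_z(t)$ are affine in $z$, inequality~\eqref{eq:step} gives
\[
\sum_v\theta_v\Psi(v)=\Psi(z)+\lambda\sum_{t\in J}\sum_v\theta_v\big(E_v(t)-E_z(t)\big)^2\le\Psi(z)+1024\lambda w .
\]
We choose the vertex of this combination with the smallest $\Psi$.

The final placement $z$ thus has $\Psi(z)\le C(x)+1024\lambda wR$. Using $|s|\le\lambda s^2+1/(4\lambda)$ with $s=E_z(t)-E_x(t)$, we obtain
\[
\Phi(z)\le\Psi(z)+D(x)+\frac w{4\lambda}\le\Phi(x)+O(w\sqrt R).
\]
Lemma~\ref{lem:repair} turns $z$ into the required ranking. Each round multiplies a common denominator of the entries by a subdeterminant of a $0/1$ matrix, so all numbers have polynomial length.
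\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Solve the LP, and apply Lemma~\ref{lem:iterate} with $w=d$ and $N=d^2$. The resulting fair ranking has $C(\sigma)\le C^*+O(d\sqrt{\log d})$. Multiply by $n$.
\end{proof}

\section{An Efficient Approximation Scheme for Fair Rank Aggregation}
\label{sec:eptas}

We now prove the main result.

\begin{theorem}
\label{thm:eptas}
There is a deterministic algorithm that, given an instance of fair rank aggregation with any number of groups and $\epsilon\in(0,1/2]$, finds a fair ranking $\sigma$ with $\obj(\sigma)\le(1+\epsilon)\opt$. It runs in time $2^{O(\epsilon^{-1}\log^{3/2}(1/\epsilon))}\poly(n,d)$, where the polynomial does not depend on $\epsilon$.
\end{theorem}

Throughout this section $M\ge2$ is an integer, eventually chosen of order $1/\epsilon$. All constants hidden by $O(\cdot)$ are absolute.

\medskip\noindent\textbf{Rounding a placement of small width.}
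We first reduce the dependence of the rounding error on $d$, at a small multiplicative loss.

\begin{lemma}
\label{lem:round}
Given a fair placement $x$ of width at most $w$, one can find, in time polynomial in $M$ and the input size, a fair ranking $\sigma$ with
\[
C(\sigma)\le\Big(1+\frac2M\Big)\Phi(x)+O\Big(w\sqrt{\log(M\log d)}\Big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: few split rows.} Let $\delta_j=|j-k-\frac12|$. Put two positions in the same \emph{cell} if they are on the same side and have the same value of $\lfloor\log_{1+1/M}(2\delta_j)\rfloor$. The cells are intervals, there are $b=O(M\log d)$ of them, and the cell containing $j$ has diameter at most $\delta_j/M$.

Let $U$ be the set of split rows, and write $y_i=y_i(x)$. For $i\in U$, write row $i$ as $y_i\mu_i+(1-y_i)\nu_i$, where $\mu_i$ and $\nu_i$ are probability vectors on $[k]$ and $[d]\setminus[k]$ respectively. Let $\Lambda_i=\sum_j(\mu_{ij}+\nu_{ij})\delta_j$. For $j\le k<j'$, inequality~\eqref{eq:lip} gives $\delta_j+\delta_{j'}\le c_i(j)+c_i(j')$. Averaging over $j\sim\mu_i$ and $j'\sim\nu_i$ yields $\Lambda_i\le\sum_j(\mu_{ij}+\nu_{ij})c_i(j)$. Since $y_i(1-y_i)(\mu_{ij}+\nu_{ij})\le x_{ij}$, it follows that
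\begin{equation}
\label{eq:spread}
\sum_{i\in U}y_i(1-y_i)\Lambda_i\le C(x).
\end{equation}

For $z\in[0,1]^U$, let $x(z)$ be obtained from $x$ by replacing each row $i\in U$ with $z_i\mu_i+(1-z_i)\nu_i$. Minimize $C(x(z))$ subject to three kinds of linear constraints: each cell has the same total mass as in $x$; the group inequalities in~\eqref{eq:fair} hold; and
\begin{equation}
\label{eq:budget}
\sum_{i\in U}\Lambda_i\big(z_i(1-y_i)+(1-z_i)y_i\big)\le2C(x).
\end{equation}
By~\eqref{eq:spread}, the point $z=y$ is feasible. Let $z$ be an optimal vertex and $x'=x(z)$. Then $C(x')\le C(x)$, and $x'$ has width at most $w$. It is fair, because the cell equations imply $\sum_iy_i(x')=k$.

Let $f$ be the number of fractional coordinates of $z$, which is the number of split rows of $x'$. A tight group inequality that involves a fractional coordinate involves at least two. The groups are disjoint, so counting independent tight constraints gives $f\le f/2+b+1$. Thus $f=O(M\log d)$.

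Consider a cell $\{j_1,\dots,j_2\}$. The cell equations give $E_{x'}(t)=E_x(t)$ for $t=j_1-1$ and for $t=j_2$. For each of the $j_2-j_1$ values of $t$ in between, $|E_{x'}(t)-E_x(t)|\le\sum_i\sum_{j=j_1}^{j_2}|x'_{ij}-x_{ij}|$. Summing over the cells,
\[
D(x')-D(x)\le\frac1M\sum_{i,j}|x'_{ij}-x_{ij}|\,\delta_j=\frac1M\sum_{i\in U}|z_i-y_i|\Lambda_i\le\frac{2C(x)}M .
\]
The last step uses~\eqref{eq:budget} and $z_i-y_i=z_i(1-y_i)-(1-z_i)y_i$. Hence $\Phi(x')\le(1+2/M)\Phi(x)$.

\emph{Step 2: few entries in each split row.} If $f=0$, apply Lemma~\ref{lem:repair}. Otherwise, cut the interval that witnesses the width into $f$ pieces of length $w/f$, and make one more cut at $k+\frac12$. In each split row, gather the mass of each piece at one position of that piece. No mass changes sides, so the placement stays fair. By Proposition~\ref{prop:shift}, $\Phi$ grows by at most $2f\cdot w/f=2w$. Now apply Lemma~\ref{lem:iterate} with $N=f(f+1)$.
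\end{proof}

\noindent\textbf{Separating long moves from short moves.}
Let $\rho$ be the ranking from Theorem~\ref{thm:two}, and let $\Delta=2C(\rho)$. By~\eqref{eq:lip},
\begin{equation}
\label{eq:delta}
F(\rho,\sigma^*)\le C(\rho)+C^*\le\Delta\le4C^* .
\end{equation}
If $\Delta=0$, then $\rho$ is optimal, so assume $\Delta>0$. Set
\[
H=M\Big\lceil\sqrt{\log(M\log d)}\Big\rceil,\qquad r=\Delta/H,\qquad I=[d]\cap[k-2\Delta,\,k+2\Delta].
\]
Call candidate $i$ \emph{near} if $|\rho(i)-k|\le\Delta$, and \emph{far} otherwise. By~\eqref{eq:delta}, a far candidate is on the same side in $\rho$ and $\sigma^*$, and a near candidate has $\rho(i),\sigma^*(i)\in I$.

We represent the slack in the quotas by tokens. Suppose $\rho$ has $m_a$ members of $G_a$ in its top $k$. Create a set $T_a^+$ of $u_a-m_a$ tokens and a set $T_a^-$ of $m_a-\ell_a$ tokens. Let $\Omega$ be the disjoint union of the candidates and all tokens. Then $|\Omega|\le2d$.

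\begin{definition}[Balanced Map]
Let $X\subseteq\Omega$, and let $p$ assign a position to each candidate in $X$. The \emph{gain} of group $a$ is
\[
\gamma_a(p,X)=\sum_{i\in X\cap G_a}\big(\one_{p(i)\le k}-\one_{\rho(i)\le k}\big).
\]
The map $p$ is \emph{balanced on $X$} if $\sum_a\gamma_a(p,X)=0$ and $-|X\cap T_a^-|\le\gamma_a(p,X)\le|X\cap T_a^+|$ for all $a$.
\end{definition}

Three properties follow from the definition. The ranking $\rho$ is balanced on every set. A map that is balanced on two disjoint sets is balanced on their union. An integral placement is fair exactly when it is balanced on $\Omega$.

We will reserve a set $Z\subseteq\Omega$ for the long moves, taken from the following family. For a weight function $\omega$, write $\omega(X)=\sum_{e\in X}\omega(e)$.

\begin{lemma}
\label{lem:hash}
In time $M^{O(H)}\poly(d)$ one can construct a family $\mathcal Z$ of subsets of $\Omega$ with the following property. For every $K\subseteq\Omega$ with $|K|\le4H$ and every $\omega:\Omega\setminus K\to\mathbb R_{\ge0}$, some $Z\in\mathcal Z$ satisfies $K\subseteq Z$ and $\omega(Z\setminus K)\le\omega(\Omega\setminus K)/M$.
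\end{lemma}
\begin{proof}
Let $h=4H$. Carter and Wegman~\cite{CW79} construct a family of $\poly(|\Omega|,hM)$ functions $\phi:\Omega\to[hM]$ such that any two distinct elements collide under at most a $1/(hM)$ fraction of them. Let $\mathcal Z$ consist of the sets $\phi^{-1}(A)$, for all these $\phi$ and all $A\subseteq[hM]$ with $|A|\le h$. There are at most $(3M)^h$ choices of $A$.

For a uniformly random $\phi$, the set $Z=\phi^{-1}(\phi(K))$ belongs to $\mathcal Z$ and contains $K$. It contains any given element outside $K$ with probability at most $1/M$. The expectation of $\omega(Z\setminus K)$ is therefore at most $\omega(\Omega\setminus K)/M$.
\end{proof}

\begin{definition}[Plan]
For $Z\subseteq\Omega$, a \emph{$Z$-plan} is a map $q$ from the candidates in $Z$ to positions that satisfies three conditions. It is balanced on $Z$. At most $2H$ candidates are \emph{moved}, meaning that $q(i)\ne\rho(i)$. Every moved candidate has both its \emph{origin} $\rho(i)$ and its \emph{destination} $q(i)$ in $I$.
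\end{definition}

\begin{lemma}
\label{lem:plans}
Given $Z$, one can compute in time $M^{O(H)}\poly(n,d)$ a set $\mathcal Q_Z$ of $Z$-plans with the following property. Let $p$ be any integral placement whose restriction to the candidates in $Z$ is a $Z$-plan. Then replacing this restriction by some $q\in\mathcal Q_Z$ gives a placement $p'$ with $\Phi(p')\le\Phi(p)+4\Delta/M$.
\end{lemma}
\begin{proof}
The \emph{bucket} of a position $j\in I$ is $\lfloor jM/r\rfloor$. There are at most $4HM+2$ buckets, each of diameter at most $r/M$. The \emph{signature} of a plan is a pair of multisets: the buckets of its origins and the buckets of its destinations. The number of signatures is at most
\[
\binom{4HM+2+2H}{2H}^2\le\binom{6HM}{2H}^2\le(9M)^{4H}.
\]
For each signature that is attained, let $\mathcal Q_Z$ contain a $Z$-plan with this signature that minimizes $\sum_ic_i(q(i))$.

These plans are found by dynamic programming. Scan the candidates in $Z$ group by group. Either leave the current candidate $i$ at $\rho(i)$ or, if $\rho(i)\in I$ and fewer than $2H$ candidates have moved, send it to another position of $I$. The state consists of the signature so far, the gain of the current group, and the total gain. Both gains lie in $[-2H,2H]$. At the end of group $a$, discard the states whose group gain is outside $[-|Z\cap T_a^-|,|Z\cap T_a^+|]$, and reset the group gain. At the end of the scan, require total gain zero. Plans need not be injective, so the state determines which continuations are valid. It thus suffices to keep the cheapest partial map for each state.

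Given $p$, choose $q\in\mathcal Q_Z$ with the same signature as the restriction of $p$. Then $C(p')\le C(p)$. The column sums of a plan are those of $\rho$ on $Z$, minus one at each origin and plus one at each destination. Match the origins of the two plans within buckets, and likewise their destinations. This writes $E_{p'}(t)-E_p(t)$ as a sum of at most $4H$ terms $\one_{j\le t}-\one_{j'\le t}$ with $|j-j'|\le r/M$. Hence $D(p')\le D(p)+4Hr/M=D(p)+4\Delta/M$.
\end{proof}

\noindent\textbf{Description of the algorithm.}
For $Z\in\mathcal Z$ and $q\in\mathcal Q_Z$, the linear program $\mathrm{LP}(Z,q)$ minimizes $\Phi(x)$ over the fair placements $x$ that satisfy
\begin{align*}
x_{i,q(i)}&=1&&\text{for every candidate }i\in Z,\\
x_{ij}&=0&&\text{if $i\notin Z$ is near and }|j-\rho(i)|>r,\\
x_{ij}&=0&&\text{if $i\notin Z$ is far and $j$ is not on the side of }\rho(i).
\end{align*}
Algorithm~\ref{alg:main} solves and rounds all these programs.

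\begin{algorithm}[ht]
\caption{\textsc{Approximation Scheme for Fair Rank Aggregation}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an instance of fair rank aggregation and an integer $M\ge2$.
\STATE Compute $\rho$ by Theorem~\ref{thm:two}. If $\obj(\rho)=0$, return $\rho$.
\STATE Construct $\Omega$ and the family $\mathcal Z$ of Lemma~\ref{lem:hash}.
\FOR{each $Z\in\mathcal Z$ and each $q$ in the set $\mathcal Q_Z$ of Lemma~\ref{lem:plans}}
\STATE If $\mathrm{LP}(Z,q)$ is feasible, round an optimal solution by Lemma~\ref{lem:round}.
\ENDFOR
\STATE Return the cheapest ranking found.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Analysis of the algorithm.}
In a feasible solution of $\mathrm{LP}(Z,q)$, only a near candidate outside $Z$ can have a split row. The support of that row has diameter at most $2r$ and meets both sides, so it lies within distance $2r$ of $k+\frac12$. Every feasible solution therefore has width at most $4r$. It remains to show that one of the programs has small value.

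\begin{lemma}
\label{lem:structure}
For some $Z\in\mathcal Z$ and $q\in\mathcal Q_Z$, the program $\mathrm{LP}(Z,q)$ is feasible and has value at most $C^*+12\Delta/M$.
\end{lemma}
\begin{proof}
Say that candidate $i$ \emph{enters} if $\sigma^*(i)\le k<\rho(i)$, and \emph{leaves} if $\rho(i)\le k<\sigma^*(i)$. All such candidates are near.

We partition $\Omega$ into \emph{packets}. Within each group, form as many disjoint pairs of an entering and a leaving candidate as possible, and make each pair a packet. In group $a$, exactly $|\gamma_a(\sigma^*,\Omega)|$ entering or leaving candidates remain, all of one kind. Since $\sigma^*$ is fair, each can be given its own token, from $T_a^+$ if it enters and from $T_a^-$ if it leaves. Over all groups, equally many remaining candidates enter and leave. Pair the former with the latter, and make each pair, together with its two tokens, a packet. Every other element of $\Omega$ is a packet by itself. Each packet has at most four elements, of which at most two are candidates, and $\sigma^*$ is balanced on each packet.

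The weight of a packet is the sum of $|\rho(i)-\sigma^*(i)|$ over its candidates. By~\eqref{eq:delta}, the total weight is at most $\Delta$. Call a packet \emph{heavy} if it contains a near candidate and its weight exceeds $r$, and \emph{light} otherwise. There are at most $H$ heavy packets, and all their candidates are near. Let $K$ be their union, so that $|K|\le4H$. For $e\notin K$, let $\omega(e)$ be the weight of the packet containing $e$. Then $\omega(\Omega\setminus K)\le4\Delta$.

Take the set $Z$ that Lemma~\ref{lem:hash} provides for $K$ and $\omega$. Call a light packet \emph{spoiled} if it meets $Z$. The spoiled packets have total weight at most $\omega(Z\setminus K)\le4\Delta/M$. Let $p$ be the integral placement that agrees with $\rho$ on the spoiled packets and with $\sigma^*$ elsewhere. By Proposition~\ref{prop:shift},
\[
\Phi(p)\le C^*+8\Delta/M .
\]

The set $Z$ is a disjoint union of heavy packets and subsets of spoiled packets. Its complement is a disjoint union of unspoiled light packets and subsets of spoiled packets. Hence $p$ is balanced both on $Z$ and on $\Omega\setminus Z$. Within $Z$, only candidates of heavy packets are moved. There are at most $2H$ of them, and their origins and destinations lie in $I$. The restriction of $p$ to $Z$ is thus a $Z$-plan, and Lemma~\ref{lem:plans} gives $q\in\mathcal Q_Z$ and $p'$ with $\Phi(p')\le C^*+12\Delta/M$.

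Finally, we check that $p'$ is feasible for $\mathrm{LP}(Z,q)$. It equals $q$ on $Z$ and $p$ outside $Z$. It is therefore balanced on $Z$ and on $\Omega\setminus Z$, and so it is fair. A candidate $i\notin Z$ lies in a light packet and has $p'(i)\in\{\rho(i),\sigma^*(i)\}$. If $i$ is near, that packet has weight at most $r$, so $|p'(i)-\rho(i)|\le r$. If $i$ is far, then $p'(i)$ is on the side of $\rho(i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eptas}]
Every ranking found by Algorithm~\ref{alg:main} is fair. Apply Lemma~\ref{lem:round} with $w=4r=4\Delta/H$ to the program of Lemma~\ref{lem:structure}. By the choice of $H$ and by~\eqref{eq:delta}, the output $\sigma$ satisfies
\[
C(\sigma)\le\Big(1+\frac2M\Big)\Big(C^*+\frac{12\Delta}M\Big)+O\Big(\frac\Delta M\Big)\le\Big(1+\frac{c_0}M\Big)C^*
\]
for an absolute constant $c_0\ge1$. Take $M=\lceil c_0/\epsilon\rceil$.

The running time is $2^{O(H\log M)}\poly(n,d)$. If $\log d\le M^2$, then $H=O(M\sqrt{\log M})$ and $H\log M=O(M\log^{3/2}M)$. Otherwise $M<\sqrt{\log d}$, so
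\[
H\log M=O\big(\sqrt{\log d}\,(\log\log d)^{3/2}\big)=O(\log d),
\]
and the first factor is absorbed into the polynomial. The claimed bound holds in both cases.
\end{proof}

Taking $\epsilon=(\log\log d)^{3/2}/\log d$ for large $d$ gives the following.

\begin{corollary}
\label{cor:poly}
Fair rank aggregation has a deterministic polynomial-time algorithm with approximation ratio $1+O((\log\log d)^{3/2}/\log d)$.
\end{corollary}

\begin{remark}[Weighted top-list inputs]
\label{rem:lists}
In~\cite{CLY26}, an input may carry a positive weight and may rank only $k'$ of the candidates, the others receiving rank $k'+1$. Then $c_i(j)$ is a weighted average of functions of the form $|s-j|$, so~\eqref{eq:lip} still holds. Our proofs use only~\eqref{eq:lip} and a constant-factor solution $\rho$. To obtain one, let $\tau$ minimize $C$ over all rankings, and apply Theorem~\ref{thm:two} to the single input $\tau$. By~\eqref{eq:lip},
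\[
C(\rho)\le C(\tau)+F(\tau,\rho)\le C^*+2F(\tau,\sigma^*)\le5C^* .
\]
This changes only the last constant in~\eqref{eq:delta}. Theorems~\ref{thm:additive} and~\ref{thm:eptas} therefore hold for such inputs, with the total weight in place of $n$ in the additive error.
\end{remark}

\section{Conclusion and Future Work}

We have replaced the factor $2$ for fair footrule aggregation by $1+\epsilon$, in time $2^{\widetilde O(1/\epsilon)}\poly(n,d)$. Corollary~\ref{cor:poly} and Theorem~\ref{thm:hard} together show that, under ETH, the best polynomial-time ratio is $1+(\log d)^{-1+o(1)}$.

Two gaps remain: a factor $\log^{3/2}(1/\epsilon)$ in the exponent of the scheme, and a factor $\sqrt{\log d}$ in the additive error. It would also be interesting to obtain an efficient scheme for quotas on several prefixes. Our results are theoretical; we have not optimized the constants or run experiments.

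\appendix

\section{Hardness results}
\label{sec:hardness}

NP-hardness of fair rank aggregation is known~\cite{CMSY26,CLY26}. Here we give a linear-size reduction that uses only two input rankings and has a relative gap of order $1/d$. The lower bounds concern deterministic algorithms.

\begin{theorem}
\label{thm:hard}
Consider fair rank aggregation with two input rankings and groups of size at most three.
\begin{itemize}
\item[(a)] For some constant $c>0$, it is NP-hard to find a fair ranking of cost at most $\opt+cd$. There is no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\item[(b)] Under Gap-ETH, there is no approximation scheme with running time $2^{o(1/\epsilon)}\poly(d)$, and no polynomial-time algorithm with ratio $1+o(1/\log d)$.
\item[(c)] Under ETH, for every $\eta\in(0,1)$, there is no approximation scheme with running time $2^{O((1/\epsilon)^{1-\eta})}\poly(d)$, and no polynomial-time algorithm with ratio $1+(\log d)^{-1-\eta}$.
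\end{itemize}
\end{theorem}

\begin{definition}[$(B,\delta)$-Gap-3SAT]
The input is a CNF formula $\varphi$ on $N$ variables. Each clause has one to three literals on distinct variables, and each variable occurs in at most $B$ clauses. Let $\unsat(\varphi)$ be the least number of clauses falsified by an assignment. The task is to distinguish $\unsat(\varphi)=0$ from $\unsat(\varphi)\ge\delta N$.
\end{definition}

We use the following standard facts. In each, the bound on occurrences comes from the linear-size reduction of~\cite{PY91}.

\begin{theorem}
\label{thm:gap}
Each of the following holds for suitable constants $B\ge1$ and $\delta>0$.
\begin{itemize}
\item[(a)] $(B,\delta)$-Gap-3SAT is NP-hard~\cite{ALMSS98}.
\item[(b)] Under Gap-ETH~\cite{Din16,MR17}, there is $c_1>0$ such that it cannot be solved in time $O(2^{c_1N})$.
\item[(c)] Under ETH, it cannot be solved in time $2^{O(N^{1-\eta})}$ for any $\eta>0$, by the sparsification lemma~\cite{IPZ01} and the quasi-linear PCP theorem~\cite{Din07}.
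\end{itemize}
\end{theorem}

Given $\varphi$, set $k=(2B+1)N$ and $d=2k$. As in the reduction of~\cite{CMSY26}, each variable gets a cyclic gadget with two states. Our two states will have the same row, column and diagonal sums, as in a switching component of discrete tomography (cf.~\cite{GGP99}).

\medskip\noindent\textbf{Variable gadget.}
Consider the two permutations of $[2B+1]$ given in cycle notation by
\[
\theta_1=(1,2,\dots,B+1),\qquad\theta_2=(B+1,B+2,\dots,2B+1).
\]
For each variable $v\in[N]$, let $o_v=(v-1)(2B+1)$. Create a candidate $e=(v,s,j)$ for each $s\in\{1,2\}$ and $j\in[2B+1]$. Put $a(e)=o_v+j$ and $b(e)=o_v+\theta_s(j)$, and define the two input rankings by
\[
\pi_s(e)=a(e),\qquad\pi_{3-s}(e)=2k+1-b(e).
\]
Both $\pi_1$ and $\pi_2$ are permutations, and they use the same set of positions for the candidates of $v$.

For each $j\in[B+1]$, make $\{(v,1,j),(v,2,j+B)\}$ a \emph{pair group} with $\alpha=\beta=1/k$, so that exactly one of its members must be in the top $k$. The two members have the same value of $a(e)-b(e)$. This value is $-1$ for $j\le B$, and $B$ for $j=B+1$.

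The remaining candidates of $v$ have $a(e)=b(e)$. They are the $B$ \emph{positive ports} $(v,1,j)$ with $j>B+1$ and the $B$ \emph{negative ports} $(v,2,j)$ with $j\le B$.

\medskip\noindent\textbf{Clause gadget.}
Give each occurrence of a literal its own port of the same variable and sign. The ports of a clause form a group with $\alpha=1/k$ and $\beta=1$, so that at least one of them must be in the top $k$. Each unused port is a group by itself, with $\alpha=0$ and $\beta=1$.

A fair ranking always exists. There are at most $BN$ clauses, so we can fill the top $k$ with one member of each pair group and with $BN$ ports that meet every clause group.

For a ranking $\sigma$, let $\dev(e)$ be the distance from $\sigma(e)$ to the input position of $e$ on the same side. That is, $\dev(e)=|\sigma(e)-a(e)|$ if $\sigma(e)\le k$, and $\dev(e)=|\sigma(e)-(2k+1-b(e))|$ otherwise.

\begin{lemma}
\label{lem:identity}
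Every fair ranking $\sigma$ has $\obj(\sigma)=2k^2+\sum_e\dev(e)$.
\end{lemma}
\begin{proof}
Let $L$ be the set of candidates in the top $k$. A candidate $e\in L$ contributes $\dev(e)+2k+1-b(e)-\sigma(e)$ to the objective. A candidate $e\notin L$ contributes $\dev(e)+\sigma(e)-a(e)$. We have $\sum_{e\notin L}\sigma(e)-\sum_{e\in L}\sigma(e)=k^2$ and $\sum_ea(e)=k(k+1)$. Therefore
\[
\obj(\sigma)=\sum_e\dev(e)+2k^2+\sum_{e\in L}\big(a(e)-b(e)\big).
\]
Since $L$ contains exactly one member of every pair group, each variable contributes $B\cdot(-1)+B=0$ to the last sum.
\end{proof}

\begin{lemma}
\label{lem:yes}
If $\varphi$ is satisfiable, then $\opt=2k^2$.
\end{lemma}
\begin{proof}
Fix a satisfying assignment. Follow $\pi_1$ on the candidates of true variables and $\pi_2$ on those of false variables. The top $k$ of this ranking contains one member of each pair group and all ports of true literals, so the ranking is fair. All its deviations are zero, and Lemma~\ref{lem:identity} applies.
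\end{proof}

\begin{lemma}
\label{lem:no}
For every $\varphi$, we have $\opt\ge2k^2+\unsat(\varphi)/B$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a fair ranking. Call a variable \emph{intact} if all its candidates have deviation zero. By Lemma~\ref{lem:identity}, at most $\obj(\sigma)-2k^2$ variables are not intact.

View each candidate of a variable $v$ as an edge joining its two input positions. This graph is the union of two perfect matchings, one for each value of $s$. It is a single cycle, because
\[
\theta_2^{-1}\theta_1=(1,2,\dots,B,\,2B+1,2B,\dots,B+1)
\]
is a cyclic permutation of all of $[2B+1]$. If $v$ is intact, then $\sigma$ assigns each edge to one of its endpoints, and distinct edges to distinct endpoints. A cycle has exactly two such assignments, and here they are $\pi_1$ and $\pi_2$. Set $v$ to true in the first case and to false in the second. Set the other variables arbitrarily.

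A clause whose variables are all intact has a port in the top $k$, and the literal of that port is true. Hence the assignment falsifies at most $B(\obj(\sigma)-2k^2)$ clauses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the two cases of $(B,\delta)$-Gap-3SAT give
\[
\opt=2k^2\qquad\text{and}\qquad\opt\ge2k^2+\frac{\delta N}B=2k^2\Big(1+\frac\kappa N\Big)
\]
respectively, where $\kappa=\delta/(2B(2B+1)^2)$. Since $d=2(2B+1)N$, additive error $cd$ distinguishes the two cases when $c$ is a small enough constant. So does a $(1+\epsilon)$-approximation with $\epsilon=\kappa/(2N)$. With Theorem~\ref{thm:gap}, this proves (a) and the first claims of (b) and (c).

For the remaining claims we pad the instance to a larger $d$. Append dummy candidates to both input rankings, in the same order. Make each a group by itself with $\alpha=\beta=0$. Padding clearly does not increase $\opt$, and it does not decrease it either. Indeed, suppose a fair ranking puts a dummy at distance $t>0$ from its input position. Swap the dummy with the candidate at that position. The dummy's cost falls by $2t$, and the other candidate's cost rises by at most $2t$. Both positions exceed $k$, so the ranking stays fair. Repeating this step puts every dummy at its input position, leaving a fair ranking of the original instance.

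For (b), pad to $d=2^{\lceil\zeta N\rceil}$ with a constant $\zeta>0$. For large $N$, a ratio $1+o(1/\log d)$ is below $1+\kappa/N$. A polynomial-time algorithm with that ratio would solve the gap problem in time $2^{O(\zeta N)}$, where the hidden constant does not depend on $\zeta$. For small $\zeta$ this contradicts Theorem~\ref{thm:gap}(b).

For (c), pad so that $\log d=\lceil N^{1/(1+\eta/2)}\rceil$. Then $(\log d)^{-1-\eta}=o(1/N)$, while $\poly(d)=2^{O(N^{1/(1+\eta/2)})}$. This contradicts Theorem~\ref{thm:gap}(c).
\end{proof}

\end{document}
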